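\documentclass[pre,aps,amsmath,amssymb]{revtex4-1}
\def\erf{{\rm erf}}
\def\sgn{{\rm sgn}}
\def\Prob{{\rm Prob}}
\def\E{{\rm E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The number of neuron flips that break the macroscopic law of a random neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A gas obeys its macroscopic laws only as long as nobody exploits the motion of its molecules. We ask the corresponding question for a synchronous network of $N$ binary neurons with fixed Gaussian connections, whose mean activity approaches a stable fixed point or a stable oscillation. If neurons may be flipped during $T$ steps by someone who knows the connections, the least number of flips that makes the activity violate its evolution equation by $\delta$ is of order $\delta^2N/\log T$. We prove both bounds, with probability tending to one, for small fixed $\delta$ and for $T$ between a large constant and a small multiple of $\delta^2N$. Near the edge of the bistable regime, order $N/\log T$ flips in total are necessary and sufficient to move the network from the weakly stable macroscopic state to the other one. There, exceptional initial states also make the same transition without any flip after waiting $N^{1/10}$ steps. Deep in the bistable regime, even $N/8$ flips per step cannot induce a transition.
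\end{abstract}

\maketitle

\section{Introduction}

Molecular chaos supports the thermodynamics of a gas, but it also offers an opportunity to an agent such as Maxwell's demon, who can choose among the many microscopic histories of one macroscopic state. A recurrent neural network that holds a memory in its mean activity is in a similar position. Its neurons behave irregularly while the population appears reliable, and one may ask how much microscopic interference this reliability can withstand.

For randomly connected binary neurons, Amari derived deterministic maps for the mean activity~\cite{Amari71} and for the distance between two states~\cite{Amari74}. Their mathematical basis was examined in Ref.~\cite{Amari77}. Yamanaka, Amari, and Shinomoto~\cite{YAS} found that a single flip spreads in any sufficiently large network, whether the macroscopic state is monostable, bistable, or periodic. They concluded that microscopic instability coexists with macroscopic stability. Keup {\it et al.}~\cite{Keup} later developed a replica theory of this instability for asynchronous networks. In these studies the perturbation is unrelated to the connections. Rare macroscopic events have been studied through large deviations averaged over the connections~\cite{Moynot,Meegen}, in simulations of finite chaotic networks~\cite{Mastrogiuseppe}, and in globally coupled maps~\cite{Keller}. Such results do not tell whether a rare event can be reached in a given typical network, or at what cost. The use of chaos to reach a target with small perturbations is well known in low dimensions~\cite{Shinbrot}, as are entropic limits on control~\cite{Touchette}. We know of no earlier determination of the cost for a random network.

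Here, we determine how far the macroscopic stability of Ref.~\cite{YAS} extends to flips chosen with knowledge of the connections. For a small fixed violation, and horizons $T$ from a large constant up to a small multiple of $N$, the cost is of order $N/\log T$. For long horizons this is a vanishing fraction of $N$, even when summed over time. Microscopic instability is what makes this possible. The proof combines Gaussian conditioning~\cite{Bolthausen14} with a second moment taken around a mean state, in the spirit of Ref.~\cite{Bolthausen18}. It also borrows the moment-matching deformation of a Gaussian from Ref.~\cite{DKS}, and the use of concentration to amplify a second moment bound from Ref.~\cite{Frieze}.

\section{Random neural network with flips}

We consider $N$ neurons with connections $w_{ij}=\bar w/N+J_{ij}$ and threshold $-h$. The $N^2$ variables $J_{ij}$ are independent Gaussians of mean $0$ and variance $1/N$, drawn once and for all. For vectors in ${\mathbb R}^N$ we write
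\begin{align}
\langle u,u'\rangle=\frac1N\sum_iu_iu_i',\qquad \|u\|^2=\langle u,u\rangle,\qquad m(u)=\frac1N\sum_iu_i .
\end{align}
The normalized Hamming distance of two states in $\{\pm1\}^N$ is $d(y,y')=(1-\langle y,y'\rangle)/2$.

At each time $t\ge0$ a set of neurons, possibly empty, is flipped, which turns the state $x_t$ into $y_t$. All neurons are then updated as
\begin{align}
x_{t+1,i}=\sgn\big((Jy_t)_i+f_t\big),\qquad f_t=\bar w\,m(y_t)+h,
\end{align}
with $\sgn(0)=1$. We call such a sequence a run.

Throughout, we fix $F\ge|\bar w|+|h|$, so that $|f_t|\le F$. Positive constants $c$ and $C$ depend only on $F$. Positive constants $A$, $\kappa$, and $T_0$ may depend on all fixed parameters, but not on $N$ or $T$. Their values may change from line to line. ``With high probability'' means with probability tending to one as $N\to\infty$, for any admissible sequence $T=T(N)$, including a constant one.

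Besides the Hoeffding, Chernoff, and bounded difference inequalities, we use four standard facts~\cite{Vershynin,Maurey}.

(i) For $N$ independent samples and a class of sets of Vapnik--Chervonenkis (VC) dimension $n$, the largest difference between frequency and probability has expectation at most $C\sqrt{n/N}$.

(ii) The unit sphere of an $n$-dimensional space has a $1/2$-net of at most $5^n$ points. The maximum of a seminorm on the sphere is at most twice its maximum on the net.

(iii) $\Prob[\|J\|_{\rm op}>2+s]\le e^{-Ns^2/2}$.

(iv) A standard Gaussian vector lies at Euclidean distance at least $r$ from a set ${\cal S}$ with probability at most $e^{-r^2/4}/\Prob[{\cal S}]$.

\section{Macroscopic dynamics}

\subsection{Cost of violating the evolution equation}

Let $\mu(f)=\erf(f/\sqrt2)$. The evolution equation of the activity~\cite{Amari71,YAS} is the map $\psi(m)=\mu(\bar wm+h)$. We measure its violation by
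\begin{align}
\Delta_t=m(x_{t+1})-\psi\big(m(y_t)\big),
\end{align}
which discounts the direct effect of the flips on the activity. Given $J$ and $x_0$, let $K_\pm(\delta,T)$ be the least total number of flips in a run that has $\pm\Delta_t\ge\delta$ at some $t\le T$.

We say that the network starts in a stable regime at $m_0\in[-1,1]$ if two conditions hold. The orbit $\psi^t(m_0)$ converges to a linearly stable fixed point or two-cycle. The state $x_0$ is independent of $J$ and satisfies $|m(x_0)-m_0|\le N^{-1/3}$. By conditioning, we may regard $x_0$ as deterministic.

\begin{theorem}\label{thm1}
There is $\delta_0>0$, depending only on $F$, with the following property. If the network starts in a stable regime, $0<\delta\le\delta_0$ is fixed, and $T_0\le T\le c\delta^2N$, then with high probability
\begin{align}
\frac{\delta^2N}{32\log T}\le K_\pm(\delta,T)\le C\,\frac{\delta^2N}{\log T}.
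\end{align}
\end{theorem}

In the bistable regime $\psi$ is increasing and has three fixed points $m_-<m_u<m_+$, of which $m_\pm$ are linearly stable. The gap $m_+-m_u$ vanishes on the branch of the phase boundary where $m_+$ disappears, whereas $\delta_0$ does not. The next theorem therefore applies in an open region along that branch. Its mirror image applies along the other branch.

\begin{theorem}\label{thm2}
Let the network be bistable with $m_+-m_u<\delta_0$, and fix $0<\varepsilon<m_u-m_-$.

(a) Suppose that it starts at $m_0=m_+$ and that $T_0\le T\le N/A$. With high probability, the least total number of flips that gives $|m(x_t)-m_-|\le\varepsilon$ at some $t\le T$ lies between $N/(A\log T)$ and $AN/\log T$.

(b) Let $T=\lfloor N^{1/10}\rfloor$. There is a constant $M$ such that, with high probability, some initial state depending on $J$ has a run without flips in which $\max_{t\le T}|m(x_t)-m_+|=o(1)$ and $|m(x_{T+M})-m_-|\le\varepsilon$.
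\end{theorem}

We prove the lower bounds in this section, and construct the runs in Secs.~\ref{sec:micro}--\ref{sec:exist}.

\subsection{Distribution of inputs}

Suppose that vectors $u_1,\dots,u_n$, $n\le N$, are chosen in turn, each as a function of the images under $J$ of the earlier ones and of auxiliary variables independent of $J$. We say that their span $V$ is explored in $n$ steps. By rotational invariance, given the auxiliary variables and the restriction $J|_V$, the matrix acts on $V^\perp$ as an independent copy of itself~\cite{Bolthausen14}.

For $u,u'\in V$, let $(X_u,X_{u'})$ be a centered Gaussian pair whose covariance is the Gram matrix of $u,u'$. Define
\begin{align}
D(V)=\sup\Big|\frac1N\sum_i\sgn\big((Ju)_i+\alpha\big)\sgn\big((Ju')_i+\alpha'\big)-\E\,\sgn(X_u+\alpha)\sgn(X_{u'}+\alpha')\Big|,
\end{align}
where the supremum is over $u,u'\in V$ and real $\alpha,\alpha'$.

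\begin{lemma}\label{lem1}
If $V$ is explored in $n$ steps, then $\Prob[D(V)\ge s]\le e^{-Ns^2/8}$ for $s\ge C\sqrt{n/N}$.
\end{lemma}

{\it Proof.} Orthonormalize the $u_j$ in order, adding an arbitrary new direction whenever $u_j$ gives none. The images of the basis vectors are independent standard Gaussian vectors. Their $N$ rows are therefore independent standard Gaussian points of ${\mathbb R}^n$. The quantity $D(V)$ is at most twice the largest error in the frequency of a set on which two affine sign functions agree. These sets have VC dimension $O(n)$, so this upper bound has mean at most $s/2$ by (i). Changing one point changes it by at most $2/N$, and the bounded difference inequality completes the proof. $\square$

Taking $u'=0$ shows that, for $u\in V$, the fraction of the $(Ju)_i$ in any interval is within $D(V)$ of the corresponding probability for $X_u$.

For $\|u\|\le1$ and a standard Gaussian $Z$, define the smoothed output
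\begin{align}
S_f(u)_i=\E_Z\,\sgn\big((Ju)_i+\sqrt{1-\|u\|^2}\,Z+f\big).
\end{align}
In particular $x_{t+1}=S_{f_t}(y_t)$. Let $\Gamma_f(q)=\E\,\sgn(X+f)\sgn(X'+f)$, where $X,X'$ are standard Gaussians with correlation $q$. Averaging the definition of $D(V)$ over independent Gaussian shifts $\alpha,\alpha'$ gives, for $u,u'\in V$ of norm at most one,
\begin{align}
|m(S_f(u))-\mu(f)|&\le D(V),\label{mean}\\
|\langle S_f(u),S_{f'}(u')\rangle-\Gamma_{\bar f}(\langle u,u'\rangle)|&\le D(V)+|f-\bar f|+|f'-\bar f|.\label{overlap}
\end{align}

\subsection{Stability against few flips}

Fix in advance which neurons are flipped at which times. The span of $y_0,\dots,y_T$ is then explored in $T+1$ steps. By Eq.~(\ref{mean}) and Lemma~\ref{lem1}, for any $0<\delta\le1$ and $1\le T\le c\delta^2N$,
\begin{align}
\Prob\big[\max_{t\le T}|\Delta_t|\ge\delta\big]\le e^{-\delta^2N/8}.\label{blind}
\end{align}
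With $K=\delta^2N/(32\log T)$ and $T\ge T_0$, the number of patterns of at most $K$ flips is at most
\begin{align}
\big(eN(T+1)/K\big)^K\le T^{2K}=e^{\delta^2N/16}.
\end{align}
A union bound proves the lower bound of Theorem~\ref{thm1}, for every fixed $\delta\le1$. Equation~(\ref{blind}) also holds for any number of flips chosen by a fixed rule from the observed states. Knowledge of the connections is thus essential for the upper bound.

For Theorem~\ref{thm2}(a), choose $m_1\in(m_u,m_+)$ and put $3\delta=\psi(m_1)-m_1>0$. With high probability, every run with at most $K$ flips has $|\Delta_t|<\delta$ and $|m(y_t)-m(x_t)|\le\delta$ for $t\le T$. The inequality $m(x_t)\ge m_1+\delta$ holds at $t=0$, and it implies $m(x_{t+1})\ge\psi(m_1)-\delta\ge m_1+\delta$. The activity therefore stays above $m_u$, which proves the lower bound.

Some restriction on the parameters is needed in Theorem~\ref{thm2}. Let $\bar w\ge2|h|+12$, and assume $\|J\|_{\rm op}\le2.1$, which holds with high probability. If $m(x_t)\ge3/4$ and at most $N/8$ neurons are flipped, then $f_t\ge6$. The fraction of negative inputs is at most $(2.1/6)^2<1/8$, so $m(x_{t+1})\ge3/4$. In this region the upper state survives forever under every choice of at most $N/8$ flips per step. By symmetry, so does the lower state.

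\section{Microscopic dynamics}
\label{sec:micro}

We fix an integer $M\ge1$ and a number $\theta$ with $0<|\theta|\le\theta_0$. The small constant $\theta_0$ will depend only on $F$. Until Sec.~\ref{sec:final} we assume $T_0\le T\le N^{1/10}$, and we write $\epsilon_N=N^{-2/5}$.

\subsection{Randomly perturbed runs}

We search within one of two families of runs. Each is indexed by a random variable $\omega$ that is independent of $J$ and takes finitely many values.

{\it Kicked runs} start from the given $x_0$. Put
\begin{align}
k=\lceil N/\sqrt T\rceil,\qquad \ell=\lceil\log_2T\rceil+1,\qquad B=\lceil120\,\theta^2\sqrt T/\log T\rceil .
\end{align}
At each of the times $0,\ell,\dots,(B-1)\ell$, an independent uniformly chosen set of $k$ neurons is flipped. For $T\ge T_0$,
\begin{align}
B\ell\le T/2,\qquad Bk\le250\,\theta^2N/\log T.\label{budget}
\end{align}

{\it Free runs} have no flips, and the coordinates of their initial state are independent with mean $m_0=m_+$. Note that $|m_+|\le\mu(F)$. They are needed only for Theorem~\ref{thm2}(b).

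\subsection{Deformed input distribution}

Let $\rho$ be the standard Gaussian density and ${\sf P}_{11}$ the Legendre polynomial of degree $11$. For real $\tau$, set
\begin{align}
\chi_\tau(g)=-\frac{\rho(|\tau|+1)}{\rho(g)}\,{\sf P}_{11}(g+\tau)\quad\text{for }|g+\tau|\le1,
\end{align}
and $\chi_\tau(g)=0$ otherwise. Then $|\chi_\tau|\le1$. Orthogonality and $\int_0^1{\sf P}_{11}=-21/1024$ give
\begin{align}
\int g^j\chi_\tau\rho\,dg=0\quad(0\le j\le10),\qquad
\int\sgn(g+\tau)\chi_\tau\rho\,dg=\frac{21}{512}\rho(|\tau|+1).\label{moments}
\end{align}
Thus $(1+\theta\chi_\tau)\rho$ is a probability density that shares ten moments with $\rho$ but has a different firing probability.

For $\|u\|<1$ put $\tau_i(u,f)=((Ju)_i+f)/\sqrt{1-\|u\|^2}$, so that $S_f(u)_i=\mu(\tau_i)$. Giving $Z$ the deformed density replaces this output by
\begin{align}
S^\theta_f(u)_i=\mu(\tau_i)+\frac{21}{512}\,\theta\,\rho(|\tau_i|+1)\in[-1,1].\label{deformed}
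\end{align}
For $\|u\|=1$ we set $S^\theta_f(u)=S_f(u)$.

\subsection{Mean state and weight of a run}

All runs in one network share a component determined by $J$. We represent it by vectors $v_0,\dots,v_{T+M}$. They vanish for $t\le M$, and for $t\ge M$ they obey
\begin{align}
v_{t+1}=S_{\bar f_t}(v_t)\quad(t\ne T),\qquad v_{T+1}=S^\theta_{\bar f_T}(v_T).
\end{align}
Here $\bar f_t=\bar w\psi^t(m_0)+h$ for $t\le T$, and $\bar f_t=\bar w\,m(v_t)+h$ for $t>T$.

For a given run, let
\begin{align}
U={\rm span}\{v_j\ (j\le T+M),\ y_j\ (j<T)\}.
\end{align}
Let $\hat y_T$ be the orthogonal projection of $y_T$ on $U$, and $\xi$ the unit vector along $y_T-\hat y_T$. Given $\omega$ and $J|_U$, the vector $g=J\xi$ is standard Gaussian. Moreover $x_{T+1,i}=\sgn(g_i+\tau_i)$, where $\tau_i=\tau_i(\hat y_T,f_T)$. We give the run the weight
\begin{align}
\Lambda=\prod_{i=1}^N\big(1+\theta\chi_{\tau_i}(g_i)\big),
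\end{align}
with $\Lambda=1$ if $y_T\in U$. By Eq.~(\ref{moments}),
\begin{align}
\E[\Lambda\mid\omega,J|_U]=1,\qquad \E\Lambda^2\le e^{\theta^2N},\qquad \E\Lambda^4\le e^{11\theta^2N}.\label{weight}
\end{align}

Let ${\cal A}$ be the event that $D(U)\le\epsilon_N$ and $|m(y_0)-m_0|\le T^{-1/4}$. It has high probability in both families. On ${\cal A}$, for $t<T$,
\begin{align}
|m(y_{t+1})-\psi(m(y_t))|\le\epsilon_N+4T^{-1/2}\,{\bf 1}_{t<T/2}.
\end{align}
By linear stability, the product of $|\psi'|$ over $j$ consecutive steps is at most $Ae^{-\kappa j}$ along any sequence that stays within a small fixed distance of the orbit $\psi^t(m_0)$. The mean value theorem and induction then give, on ${\cal A}$ and for $t\le T$,
\begin{align}
|m(y_t)-\psi^t(m_0)|+|f_t-\bar f_t|\le a_t\equiv A\big(\epsilon_N+T^{-1/4}e^{-\kappa\max(t-T/2,\,0)}\big).\label{shadow}
\end{align}
The macroscopic relaxation rate enters only through this deterministic error. This is why $\theta_0$ will not deteriorate at the phase boundary.

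\section{Evolution of the distance between two runs}

\subsection{Contraction of the distance map}

The distance map of Refs.~\cite{Amari74,YAS} is $\varphi_f(d)=(1-\Gamma_f(1-2d))/2$. The derivative $\Gamma_f'(q)$ is four times the bivariate Gaussian density at $(f,f)$~\cite{Plackett}. Hence
\begin{align}
\varphi_f(d)=\int_0^d\frac{e^{-f^2/[2(1-s)]}}{\pi\sqrt{s(1-s)}}\,ds .\label{phi}
\end{align}
Put $d_1=e^{-2F^2}/12$ and $I_d=[-1/2,1-2d]$.

\begin{lemma}\label{lem2}
Let $0<d\le d_1$, $|\bar f_t|\le F$, and $0\le\gamma_t\le d$. Suppose that $q_{t_0},\bar q_{t_0}\in I_d$ and that, for $t\ge t_0$,
\begin{align}
\bar q_{t+1}=\Gamma_{\bar f_t}(\bar q_t),\qquad |q_{t+1}-\Gamma_{\bar f_t}(q_t)|\le\gamma_t .
\end{align}
Then both sequences remain in $I_d$, and
\begin{align}
|q_T-\bar q_T|\le\frac2d\Big[(5/6)^{T-t_0}+\sum_{t=t_0}^{T-1}(5/6)^{T-1-t}\gamma_t\Big].
\end{align}
If $q_t\in[-1,1]$ satisfies only $q_{t+1}\le\Gamma_{\bar f_t}(q_t)+\gamma_t$, the upper bounds on $q_t$ and on $q_T-\bar q_T$ still hold.
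\end{lemma}

{\it Proof.} By Eq.~(\ref{phi}), $\varphi_f$ is increasing, $\varphi_f(d)\ge(2/\pi)e^{-F^2}\sqrt d\ge2d$, and $\varphi_f(3/4)\le\varphi_0(3/4)=2/3$. The distance $(1-q_t)/2$ has error at most $d/2$ per step, so it remains in $[d,3/4]$. The exponential in Eq.~(\ref{phi}) is nonincreasing in $s$. For $s=\sin^2\alpha\le3/4$ this gives
\begin{align}
\frac{s\varphi_f'(s)}{\varphi_f(s)}\le\frac{s\varphi_0'(s)}{\varphi_0(s)}=\frac{\tan\alpha}{2\alpha}\le\frac{3\sqrt3}{2\pi}<\frac56 .
\end{align}
Differences of logarithms of distances thus contract by $5/6$, and each error adds at most $\gamma_t/(2d)$. This proves the estimate. The one-sided statement follows by monotone comparison with the sequence that satisfies equality. $\square$

The same argument shows that, under the two-sided recursion, $q_t\ge-1/2$ is preserved even if $q_t>1-2d$.

\subsection{Separation by microscopic instability}

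Consider two runs in the same network with independent $\omega$ and $\omega'$. Primes refer to the second run. For $0\le t\le T$, let
\begin{align}
V_t={\rm span}\{v_j\ (j\le t+M),\ y_j,y_j'\ (j<t)\}.
\end{align}
Then $V_0=\{0\}$, and $V_T$ contains $U$ and $U'$ and is explored in $3T$ steps. Let $P_t$ be the orthogonal projection on $V_t$, and put $p_t=\|P_ty_t\|^2$.

Let ${\cal F}_t$ be the information in $J|_{V_t}$, the initial states, and the flips of both runs up to and including time $t$. It determines $y_t$, $y_t'$, and $V_{t+1}$. Given ${\cal F}_t$, the pairs $(x_{t+1,i},x'_{t+1,i})$ are independent over $i$, and the mean of $x_{t+1}$ is $S_{f_t}(P_ty_t)$.

\begin{lemma}\label{lem3}
There is $d_0\in(0,d_1]$, depending only on $F$, such that two kicked runs satisfy
\begin{align}
\Prob\big[D(V_t)\le0.1,\ p_t\le1-2d_1,\ d(y_t,y_t')<d_0\ \text{ for all }t\le T/2\big]\le e^{-12\theta^2N}.
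\end{align}
\end{lemma}

{\it Proof.} We first consider one step. Condition on ${\cal F}_t$, assume the three inequalities at time $t$, and drop the time index. Write $d=d(y,y')>0$, $P^\perp=1-P$, and $\sigma^2=\|P^\perp y\|^2\ge2d_1$. Put
\begin{align}
\lambda=\langle P^\perp y',P^\perp y\rangle/\sigma^2,\qquad u=y'-\lambda y .
\end{align}
Then $|\lambda|\le1/\sigma$ and $\|u\|^2\ge1-\langle y,y'\rangle^2\ge d$. The inputs to neuron $i$ in the two runs are
\begin{align}
H_i=(Jy)_i+f,\qquad H_i'=\lambda H_i+Y_i,\qquad Y_i=(Ju)_i+f'-\lambda f .
\end{align}
Since $P^\perp u$ is orthogonal to $P^\perp y$, the variables $H_i$ and $Y_i$ are conditionally independent.

Apply the interval estimate following Lemma~\ref{lem1} to $Pu$, and average over the remaining Gaussian part of $Y_i$. This gives
\begin{align}
\frac1N\sum_i\Prob\big[|Y_i|\le\sqrt d/2\big]\le\frac{\sqrt d}{\sqrt{2\pi}\,\|u\|}+0.1\le\frac12 .
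\end{align}
The same estimate shows that $|(JPy)_i|>2$ for at most $0.15N$ neurons. Take any other neuron, and suppose that $|Y_i|>\sqrt d/2$. Its two outputs differ if $H_i$ has the sign opposite to $Y_i$ and $|H_i|<\sigma\sqrt d/2$. This has probability at least $c\sqrt d$, because $H_i$ has variance $\sigma^2\ge2d_1$ and mean of modulus at most $F+2$.

The expected distance after the update is therefore at least $c_1\sqrt d$, with $c_1>0$ depending only on $F$. Choose $d_0\le\min(d_1,c_1^2/16)$. Then $2d\le c_1\sqrt d/2$, and the Chernoff bound gives
\begin{align}
\Prob[d(x_{t+1},x'_{t+1})<2d\mid{\cal F}_t]\le e^{-c_1N\sqrt d/8}.\label{double}
\end{align}

Now consider a block of $\ell$ times that begins with a kick. Whatever $x_t$ and $y_t'$ are, the kick leaves $y_t$ within $k/2$ neurons of $y_t'$ with probability at most
\begin{align}
\frac{(2eN/k)^{k/2}}{(N/k)^k}=(2ek/N)^{k/2}\le T^{-k/5}.
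\end{align}
Otherwise the distance is at least $1/(2\sqrt T)$, and $\ell-1$ successive doublings would take it above one. On the event of the lemma, then, either the kick or one of these doublings fails in every block. By Eq.~(\ref{double}), the conditional probability that the three inequalities hold throughout a block is at most
\begin{align}
T^{-k/5}+\ell e^{-cNT^{-1/4}}\le\exp\Big(-\frac{N\log T}{10\sqrt T}\Big).
\end{align}
Multiplying over the $B$ blocks proves the lemma. $\square$

We decrease $d_0$, if necessary, so that $d_0\le(1-\mu(F)^2)/4$. The initial distance of two free runs has mean $(1-m_+^2)/2\in[2d_0,1/2]$. It therefore lies in $[d_0,3/4]$ except with probability $2e^{-cN}$.

\subsection{Overlaps at the final time}

We collect the random errors in one variable. Let $r_t=x_{t+1}-S_{f_t}(P_ty_t)$ and ${\cal K}=\{z:N^{-1}\sum_iz_i^6\le30\}$. Define $R$ as the largest of
\begin{align}
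D(V_T),\qquad \max_{t<T}\|P_{t+1}r_t\|,\qquad \max_{t<T}\|P_{t+1}r'_t\|,\qquad
\sup_{u\in V_T,\ \|u\|=1}\ \min_{z\in2{\cal K}}\|Ju-z\| .
\end{align}
It is determined by ${\cal F}_T$, and for large $N$,
\begin{align}
\Prob[R>s]\le e^{-Ns^2/32}\qquad(s\ge\epsilon_N).\label{tail}
\end{align}
Indeed, Lemma~\ref{lem1} handles the first term. Given ${\cal F}_t$, the space $V_{t+1}$ is fixed and $r_t$ has independent centered coordinates. Hoeffding's inequality and (ii) therefore bound $\Prob[\|P_{t+1}r_t\|>s]$ by $2\cdot5^{3T}e^{-Ns^2/8}$.

For the last term, ${\cal K}$ has Gaussian measure at least $1/2$ by Markov's inequality. Take a net in the coordinates used in the proof of Lemma~\ref{lem1}. By (iv), all its images lie in the symmetric convex set ${\cal K}+\{\|z\|\le s/2\}$, except with probability $2\cdot5^{3T}e^{-Ns^2/16}$. By (ii), the image of the sphere then lies in twice this set. Equation~(\ref{tail}) follows because $Ns^2\ge N^{1/5}\gg T$.

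\begin{lemma}\label{lem4}
There are $s_1\in(0,0.1]$, depending only on $F$, and a number $b=A(\epsilon_N+e^{-\kappa T})\ge\max(\epsilon_N,a_T)$ with the following properties. On ${\cal R}={\cal A}\cap{\cal A}'\cap\{R\le s_1\}$,
\begin{align}
\max_{t\le T+M}\|v_t\|^2\le1-2d_1,\qquad p_T\le1-2d_1,\qquad \|P_Ty_T-v_T\|^2\le C(R+b),\label{own}
\end{align}
and likewise for the second run. Moreover, on an event ${\cal G}\subset{\cal R}$ determined by ${\cal F}_T$,
\begin{align}
|\langle y_T-v_T,y_T'-v_T\rangle|\le C(R+b),\label{cross}
\end{align}
and $\Prob[({\cal A}\cap{\cal A}')\setminus{\cal G}]\le2e^{-12\theta^2N}$.
\end{lemma}

{\it Proof.} A kick changes a state by at most $3T^{-1/4}$ in norm, and no kick occurs after time $T/2$. By Eqs.~(\ref{overlap}) and (\ref{shadow}), the sequence $\langle y_t,y_t'\rangle$ obeys the recursion of Lemma~\ref{lem2} for $t<T$ with
\begin{align}
\gamma_t=CR+Aa_t .
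\end{align}
So do $\|v_t\|^2$, $\langle v_t,y_t\rangle$, and $\langle v_t,y_t'\rangle$, starting from zero at time $M$. We also have
\begin{align}
\|P_{t+1}y_{t+1}\|\le\|S_{f_t}(P_ty_t)\|+R+\|y_{t+1}-x_{t+1}\| .
\end{align}
Squaring, and applying Eq.~(\ref{overlap}) with $u=u'=P_ty_t$, gives $p_{t+1}\le\Gamma_{\bar f_t}(p_t)+\gamma_t$. Here $p_0=0$.

Choose $s_1$ small, and then $T_0$ and $N$ large, so that $\gamma_t\le d_0$ on ${\cal R}$. Lemma~\ref{lem2} with $d=d_1$ gives $p_t\le1-2d_1$ for $t\le T$. It gives the same bound for $\|v_t\|^2$ up to time $T+M$, since the error for that sequence, including the deformed step, is at most $R+2|\theta|\le d_1$.

Let $\bar q_t$ solve the exact recursion from $\bar q_0=0$. For suitable $A$ and $\kappa$ in the definition of $b$, Lemma~\ref{lem2} shows that $\|v_T\|^2$, $\langle v_T,y_T\rangle$, and $\langle v_T,y_T'\rangle$ are within $C(R+b)$ of $\bar q_T$. It also gives $p_T\le\bar q_T+C(R+b)$. Since $v_T\in V_T$,
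\begin{align}
\|P_Ty_T-v_T\|^2=p_T-2\langle y_T,v_T\rangle+\|v_T\|^2\le C(R+b).
\end{align}

Let ${\cal G}$ be the part of ${\cal R}$ on which $d(y_t,y_t')\in[d_0,3/4]$ at some $t\le T/2$. Applying Lemma~\ref{lem2} from that time with $d=d_0$ gives $|\langle y_T,y_T'\rangle-\bar q_T|\le C(R+b)$, and hence Eq.~(\ref{cross}).

On ${\cal R}$, the distance between kicked runs starts below $3/4$ and cannot exceed it. Lemma~\ref{lem3} therefore gives $\Prob[{\cal R}\setminus{\cal G}]\le e^{-12\theta^2N}$. For free runs the same bound follows from the initial distance when $\theta_0$ is small. Finally, $\Prob[R>s_1]\le e^{-12\theta^2N}$ if $12\theta_0^2\le s_1^2/32$. $\square$

From now on $b$ is fixed as in this lemma. It is as small as we wish when $T_0$ and $N$ are large.

\section{Runs that violate the evolution equation}
\label{sec:exist}

We call a run successful if ${\cal A}$ holds and
\begin{align}
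&\Delta_T/\theta\ge c_2,\qquad |\Delta_t|\le A\sqrt b\quad(T<t<T+M),\label{succ1}\\
&\#\{i:|(Jy_t)_i+f_t|\le\sqrt b\}\le A\sqrt b\,N\quad(t<T+M).\label{succ2}
\end{align}
The constants are fixed in the next subsection, and $c_2>0$ depends only on $F$. Let
\begin{align}
W(J)=\E_\omega[\Lambda\,{\bf 1}_{\rm success}].
\end{align}
A network has a successful run whenever $W(J)>0$.

\subsection{First moment}

We show that $\E W\to1$. This mean is the probability of success under the law $Q$ of $(J,\omega)$ that has density $\Lambda$ with respect to the original law.

By Eq.~(\ref{weight}), the distribution of $(\omega,J|_U)$ is unchanged under $Q$. Also, $v_T\in U\subset V_T$ implies $\|\hat y_T-v_T\|\le\|P_Ty_T-v_T\|$. Equations~(\ref{tail}) and (\ref{own}) therefore show that, with high $Q$-probability, ${\cal A}$ holds, all $\|v_t\|^2$ are at most $1-2d_1$, and $\|\hat y_T-v_T\|\le C\sqrt b$. By the Cauchy--Schwarz inequality and (iii),
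\begin{align}
Q[\|J\|_{\rm op}>3]\le e^{\theta^2N/2-N/4}\to0 .
\end{align}
When $\|J\|_{\rm op}\le3$, both $S_f(u)$ and $S_f^\theta(u)$ are $C$-Lipschitz in $(u,f)$ on the set $\|u\|^2\le1-d_1$, $|f|\le F$. This follows from Eq.~(\ref{deformed}) and the formula for $\tau_i$.

For $T\le t\le T+M$, let $U_t$ be spanned by $U$ and $y_T,\dots,y_{t-1}$, and let $\hat y_t$ be the projection of $y_t$ on $U_t$. Under $Q$, given $\omega$ and $J|_{U_t}$, the coordinates of $x_{t+1}$ are independent. Their mean is $S^\theta_{f_T}(\hat y_T)$ for $t=T$. It is $S_{f_t}(\hat y_t)$ for $t>T$, because $\Lambda$ is determined by $\omega$ and $J|_{U_{T+1}}$. By Hoeffding's inequality and (ii), with high $Q$-probability the centered part of $x_{t+1}$ has both its activity and its projection on $U_{t+1}$ bounded by $\epsilon_N$.

Put $\beta_t=\|\hat y_t-v_t\|+|f_t-\bar f_t|$. Since $v_{t+1}\in U\subset U_{t+1}$, we obtain
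\begin{align}
\beta_{t+1}+|m(x_{t+1})-m(v_{t+1})|\le C(\beta_t+\epsilon_N)
\end{align}
for $T\le t<T+M$, as long as $\|\hat y_t\|^2\le1-d_1$. Induction over these $M$ steps gives $\beta_t\le A\sqrt b$, which also maintains the last condition. Consequently
\begin{align}
|\Delta_t-m(v_{t+1})+\mu(\bar f_t)|\le A\sqrt b .
\end{align}

For $t>T$, Eq.~(\ref{mean}) now gives $|\Delta_t|\le A\sqrt b$. For $t=T$, at least half of the neurons have $|(Jv_T)_i|\le2$, and hence $|\tau_i(v_T,\bar f_T)|\le C$. The average of the last term of Eq.~(\ref{deformed}), divided by $\theta$, is thus at least a constant $2c_2$ depending only on $F$. This proves Eq.~(\ref{succ1}) for small $b$.

For $t<T$, Eq.~(\ref{succ2}) follows from $D(U)\le\epsilon_N$. For $t\ge T$, the inputs are conditionally independent with densities bounded by $C$, and Hoeffding's inequality applies. Hence $\E W\to1$.

\subsection{Second moment}

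We have $\E W^2\le\E[\Lambda\Lambda';{\cal A}\cap{\cal A}']$. By H\"older's inequality, Eq.~(\ref{weight}), and Lemma~\ref{lem4}, the part outside ${\cal G}$ contributes at most
\begin{align}
(\E\Lambda^4)^{1/2}\big(2e^{-12\theta^2N}\big)^{1/2}\le\sqrt2\,e^{-\theta^2N/2}\to0.\label{outside}
\end{align}

On ${\cal G}$ put $\zeta=R+b\le1$. The vector $y_T-\hat y_T$ has squared norm at least $1-p_T\ge2d_1$. It differs from $y_T-v_T$ by at most $C\sqrt\zeta$. Equations~(\ref{own}) and (\ref{cross}) thus give
\begin{align}
\|P_T\xi\|+\|P_T\xi'\|+|\langle\xi,\xi'\rangle|\le C\sqrt\zeta .
\end{align}
Given ${\cal F}_T$, the pairs $(g_i,g_i')$ are independent Gaussians. Their means are the coordinates of $\nu=JP_T\xi$ and $\nu'=JP_T\xi'$. Their common covariance $\Sigma$ is the Gram matrix of $P_T^\perp\xi$ and $P_T^\perp\xi'$, so $\|\Sigma-I\|_{\rm op}\le C\sqrt\zeta$.

Let $H$ be any of $\chi_{\tau_i}(g_i)$, $\chi_{\tau_i'}(g_i')$, or their product. Regard its expectation as a function of the mean and the covariance of the pair. At mean zero and covariance $I$, a derivative of order $j$ is the Gaussian integral of $H$ against a polynomial of degree at most $2j$. By Eq.~(\ref{moments}), it vanishes for $0\le j\le5$. Since $|H|\le1$, the sixth derivatives are bounded by an absolute constant in a fixed neighborhood of that point. Taylor's theorem inside this neighborhood, and $|H|\le1$ outside it, give
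\begin{align}
|\E[H\mid{\cal F}_T]|\le C\big(\min(1,|\nu_i|)^6+\min(1,|\nu_i'|)^6+\zeta^3\big).
\end{align}

By the definition of $R$, we may write $\nu=\|P_T\xi\|(z+z^*)$ with $z\in2{\cal K}$ and $\|z^*\|\le R$. Using $\min(1,s)^6\le s^2$ for the second part, we find
\begin{align}
\frac1N\sum_i\min(1,|\nu_i|)^6\le C(\zeta^3+\zeta R^2)\le C\zeta^3,
\end{align}
and similarly for $\nu'$. Multiplying over the neurons and taking $\theta_0$ small, we obtain on ${\cal G}$
\begin{align}
\E[\Lambda\Lambda'\mid{\cal F}_T]\le e^{C|\theta|N\zeta^3}\le e^{Nb^3+NR^3/64}.
\end{align}
The gain is cubic in $R$, whereas the cost in Eq.~(\ref{tail}) is quadratic. Integrating that tail gives
\begin{align}
\E[e^{NR^3/64};R\le1]\le e^{N\epsilon_N^3}+2e^{-N\epsilon_N^2/64}=1+o(1).
\end{align}
Together with Eq.~(\ref{outside}), this proves, for either family of runs,
\begin{align}
\Prob[\text{a successful run exists}]\ge\frac{(\E W)^2}{\E W^2}\ge(1-o(1))\,e^{-Nb^3}.\label{exists}
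\end{align}
Every restriction placed on $\theta_0$ has involved only $F$.

\subsection{Typical networks}
\label{sec:final}

If $T$ is bounded or grows slowly, the bound in Eq.~(\ref{exists}) may be small. A few additional flips remove this defect. Apply (iv), with $r=b\sqrt N$, to the $N^2$ entries of $\sqrt NJ$. Except with probability
\begin{align}
2e^{Nb^3-Nb^2/4}\to0,
\end{align}
there is a matrix $\tilde J$ that has a successful kicked run and satisfies $\|J-\tilde J\|_{\rm op}\le b$.

Let $y_t$ be the states of that run. Since $\|(J-\tilde J)y_t\|\le b$, at most $bN$ inputs change by more than $\sqrt b$ when $\tilde J$ is replaced by $J$. By Eq.~(\ref{succ2}), at most $A\sqrt b\,N$ outputs change. Flipping these neurons back at each step makes the network $J$ follow the same sequence $y_t$. The number of additional flips is at most
\begin{align}
A(T+M)\sqrt b\,N\le AN\big(TN^{-1/5}+Te^{-\kappa T/2}\big)\le AN/T .
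\end{align}
With Eq.~(\ref{budget}), the total is at most $251\,\theta^2N/\log T$ for $T\ge T_0$. Each $m(x_t)$ changes by at most $A\sqrt b$, so that $\Delta_T/\theta\ge c_2/2$.

Set $\delta_0=c_2\theta_0/2$, and take $\theta=\pm2\delta/c_2$ and $M=1$. This proves the upper bound of Theorem~\ref{thm1} for $T\le N^{1/10}$. For $N^{1/10}<T\le N$ we use the horizon $\lfloor N^{1/10}\rfloor$, whose logarithm is at least $(\log T)/11$. Theorem~\ref{thm1} follows.

\subsection{Transition in the bistable regime}

Suppose that $m_+-m_u<\delta_0$. The iterates of $\psi$ converge to $m_-$ uniformly on $[-1,m_+-\delta_0]$. Choose $M$ so that $\psi^{M-1}$ maps this interval to within $\varepsilon/2$ of $m_-$, and take $\theta=-\theta_0$.

In a successful run, Eqs.~(\ref{shadow}) and (\ref{succ1}) give
\begin{align}
m(x_{T+1})\le m_+-2\delta_0+Ab\le m_+-\delta_0 .
\end{align}
The following $M-1$ steps obey the evolution equation up to $A\sqrt b$. Hence $|m(x_{T+M})-m_-|\le\varepsilon/2+A\sqrt b\le\varepsilon$, also after the corrections of the previous subsection. Kicked runs with the horizon $\min(T-M,\lfloor N^{1/10}\rfloor)$ thus prove the upper bound of Theorem~\ref{thm2}(a).

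For Theorem~\ref{thm2}(b) we use free runs with $T=\lfloor N^{1/10}\rfloor$. Then $Nb^3=O(N^{-1/5})$, so Eq.~(\ref{exists}) gives a successful run with high probability, and no correction is needed. By Eq.~(\ref{shadow}), its activity stays within $AT^{-1/4}$ of $m_+$ until time $T$. This completes the proof.

\section{Discussion}

We have determined, up to a constant factor, how many flips are needed to produce a small violation of the evolution equation in a stable regime. The lower bound strengthens the macroscopic stability described in Ref.~\cite{YAS}, since it holds for all patterns of few flips at once. The construction shows that its order cannot be improved. A flip carries of order $\log T$ bits through the choice of its time and place. The square-root growth of the distance map turns different choices into distant states, and once of order $\delta^2N$ bits have accumulated, one of these states violates the equation by $\delta$. Microscopic instability thereby sets the limit of the macroscopic stability with which it coexists.

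Several questions remain. Our proof shows that suitable flips exist, but gives no efficient way to find them. It flips many neurons at each kick, and we have not shown that one flip per step suffices. We have not located the line in the bistable regime that separates the states that can be switched by $o(N)$ flips from those that cannot. Finally, the lower bound is limited to horizons of at most a small multiple of $N$. Beyond that scale a run may span the whole space of inputs, and a different method is needed.

\end{document}
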